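# THE WORST-CASE NUMBER OF STEPS OF THE DUAL METHOD FOR THE QUADRATIC SUBPROBLEM OF MINIMAX APPROXIMATION IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine the worst-case number of steps of Lukšan's dual method, carried out in exact arithmetic, for every fixed number $n\ge2$ of variables. For $m$ functions and integer data of $L$ bits, this number is of exact order $m^{n-1}\min(m,L)^2$, provided $m$ and $L/\log m$ are sufficiently large. Wolfe's method with his original insertion rule and the Gilbert–Johnson–Keerthi (GJK) method obey the same law when they compute the distance from a point to the convex hull of $m$ points in $R^{n+1}$. In three dimensions they need $O(mL^2)$ steps, and $\Theta(m^3)$ steps in the worst case if $L$ is unrestricted.

**Keywords:** Minimax approximation, quadratic programming, dual method, Wolfe's method, GJK method, worst-case complexity.

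**AMS Classification:** 65K05, 90C20, 90C60.

## 1. INTRODUCTION

When the maximum of $m$ smooth functions of $n$ variables is minimized by recursive quadratic programming [8], each iteration requires the solution of the problem

$$\text{minimize }\ \varphi(s,z)=\tfrac12s^TGs+z\quad\text{subject to}\quad \ell_i(s,z)=f_i+a_i^Ts-z\le0,\quad 1\le i\le m, \tag{1.1}$$

where $s\in R^n$ and $G$ is symmetric positive definite. Building on Goldfarb and Idnani [7], Lukšan [12, Algorithm 4.1] gave a dual method for (1.1). Its outline is as follows.

*Step 1.* Choose an index $k$, put $I=\{k\}$, and solve the problem with this single constraint.

*Step 2.* Find an index $k$ maximizing $\ell_k$ at the current point. Stop if $\ell_k\le0$.

*Step 3.* Raise the multiplier of $k$, keeping the constraints of $I$ active and deleting those whose multipliers fall to zero. When $\ell_k$ vanishes or $I$ is exhausted, add $k$ to $I$ and return to Step 2 with the solution belonging to the new set.

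By a *step of the method* we mean one pass through Steps 2 and 3. The sets $I$ have at most $n+1$ elements and never repeat [12, Theorem 4.1]. This gives $O(m^{n+1})$ steps for fixed $n$. In approximation problems $m$ is the size of a grid and is much larger than $n$, so one would like to know how much of this bound is real.

For $G$ equal to the identity and $f_i=0$, the method is that of Wolfe [15] for the nearest point of a polytope. The GJK method [6], the standard tool for distances in $R^3$, is a close relative. Its authors report a cost approximately linear in the number of vertices. Exponential lower bounds for Wolfe's method in growing dimension are due to De Loera, Haddock and Rademacher [3] and, for the insertion rule used here, to Disser and Mosis [4]. Upper bounds in terms of condition measures are known for Wolfe's method [11] and for the simplex method [9], but these measures can be exponential in the length of the data. Related lower bounds in fixed dimension concern the primal simplex method [1], random pivoting with a fixed number of rows [13], and the smallest enclosing circle [5]. We know of no earlier determination of the worst case of the present methods for a fixed $n\ge2$.

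Suppose that the data are integers of absolute value at most $2^L$. We prove that, for fixed $n\ge2$ and sufficiently large $m$ and $L/\log m$, the worst-case number of steps is

$$\Theta\big(m^{n-1}\min(m,L)^2\big). \tag{1.2}$$

Thus the method can visit a fixed positive fraction of all index sets of size at most $n+1$. Limiting the precision replaces exactly two of the $n+1$ factors $m$ by $L$. The other $n-1$ factors persist even for integers bounded by a polynomial in $m$.

Section 2 proves the upper bound for a class of methods that add the most violated constraint. Section 3 constructs the slow problems. Section 4 derives (1.2), its analogue for real data, and its analogue for the methods of Wolfe and GJK. Arithmetic is exact and logarithms are binary throughout.

Lemma 2.2 was suggested by Radzik's product estimate for Newton's method [14]. The idea of making a method solve a smaller problem repeatedly goes back to Klee and Minty [10] and is also used in [3]. The passage to a nearest point problem by scaling is similar to that in [4].

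## 2. ANALYSIS OF AN ARBITRARY RUN

Let $r\ge2$. Let $\varphi$ be a convex quadratic function on $R^r$ with Hessian $Q$, and write $\|y\|_Q^2=y^TQy$. Let $\ell_1,\dots,\ell_m$ be affine functions. For (1.1) we have $y=(s,z)$ and $r=n+1$.

A set $I$ of indices is *regular* if the gradients of $\ell_i$, $i\in I$, are linearly independent and $Q$ is positive definite on their common null space. Then $\varphi$ has a unique minimizer $y(I)$ subject to $\ell_i=0$, $i\in I$. Its value $\varphi(I)$ and its multipliers $u_i$ satisfy

$$\varphi(y)+\sum_{i\in I}u_i\ell_i(y)=\varphi(I)+\tfrac12\|y-y(I)\|_Q^2\qquad\text{for all }y. \tag{2.1}$$

A regular set is *basic* if all $u_i\ge0$. In that case (2.1) shows that $y(I)$ minimizes $\varphi$ subject to $\ell_i\le0$, $i\in I$.

**Definition 2.1.** A *run* is a sequence of basic sets $I_0,\dots,I_N$, with points $y_t$, values $\varphi_t$ and multipliers $u_i^t$, such that for each $t<N$ some index $k_t$ satisfies

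$$v_t:=\ell_{k_t}(y_t)=\max_i\ell_i(y_t)>0,\qquad k_t\in I_{t+1}\subset I_t\cup\{k_t\},$$

and

$$d_t:=\varphi_{t+1}-\varphi_t>0,\qquad d_t\ge\tfrac12\|y_{t+1}-y_t\|_Q^2. \tag{2.2}$$

Step $t$ leads from $I_t$ to $I_{t+1}$. For $t<j$, formula (2.1) gives

$$\sum_{i\in I_j}u_i^j\ell_i(y_t)=E(t,j):=\varphi_j-\varphi_t+\tfrac12\|y_j-y_t\|_Q^2>0. \tag{2.3}$$

In particular,

$$0<u_{k_t}^{t+1}v_t=E(t,t+1)\le2d_t. \tag{2.4}$$

**Lemma 2.1.** *The dual method applied to (1.1) generates a run.*

Proof. By [12, Theorems 2.1 and 3.1 and Section 4], the multipliers are nonnegative, the values increase strictly, and the vectors $a_i$, $i\in I_t$, are affinely independent. (In the singular case of [12] this is the condition $\beta_l\ne0$.) Only the second inequality in (2.2) needs proof.

Let $H=G^{-1}$. During step $t$ the multiplier $\sigma$ of $k=k_t$ grows from $0$ to $\bar\sigma=u_k^{t+1}$, while $\sum u_i=1$ and $s=-H\sum u_ia_i$. The dual objective $\sum u_if_i-\frac12s^TGs$ passes from $\varphi_t$ to $\varphi_{t+1}$. Its derivative with respect to $\sigma$ is $\sum\dot u_i\ell_i$, which is the current violation $v(\sigma)\ge0$ of the constraint $k$.

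Between deletions, $\dot s=-H(a_k-\bar a)$ with $\bar a$ in the affine hull of the retained $a_i$. The retained constraints stay active, so $\bar a$ is the $H$-orthogonal projection of $a_k$ onto this hull, and $\dot v=-\|a_k-\bar a\|_H^2$. A deletion cannot decrease this distance. Hence $v$ is concave, and

$$d_t=\int_0^{\bar\sigma}v(\sigma)\,d\sigma\ge\tfrac12\bar\sigma v_t.$$

By (2.1), $\bar\sigma v_t=d_t+\frac12\|y_{t+1}-y_t\|_Q^2$, and the assertion follows. □

Fix a run. Choose $\Lambda\ge1$ such that

$$v_t,\quad u_{k_t}^{t+1},\quad \sum_iu_i^{t+1}\quad\text{belong to }[2^{-\Lambda},2^{\Lambda}]\quad\text{for all }t<N. \tag{2.5}$$

**Definition 2.2.** Let $J$ be a set of indices and $c$ a positive integer. An interval $[t',t'']$ is a *$(J,c)$-episode* if there are $t'\le t<j\le t''$ with $J\subset I_t$, $k_{j-1}\notin J$ and

$$v_t\sum_{i\in I_j\setminus J}u_i^j\le c(\varphi_{t''}-\varphi_{t'}).$$

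In the next lemma the episodes may lie far apart, and the indices of $J$ may be deleted between them.

**Lemma 2.2.** *For given $J$ and $c$, a family of $(J,c)$-episodes no two of which share a step has at most $15c\Lambda$ members.*

Proof. Number the episodes $e=1,\dots,N'$ in order of time. Let $V_e$ and $U_e$ be the violation and the sum of multipliers in Definition 2.2. Let $D_e$ be the increase of $\varphi$ over the episode. Then $U_eV_e\le cD_e$, and $|\log U_e|,|\log V_e|\le\Lambda$.

Put $h=2c+1$ and suppose $N'>h$. Apply (2.3) with the time $t$ of episode $e$ and the time $j$ of episode $e+h$. The constraints of $J$ vanish at $y_t$, and the others do not exceed $V_e$. Therefore

$$U_{e+h}V_e\ge\sum_{i=1}^{2c}D_{e+i}\ge\frac1c\sum_{i=1}^{2c}U_{e+i}V_{e+i}\ge2\Big(\prod_{i=1}^{2c}U_{e+i}V_{e+i}\Big)^{1/(2c)}.$$

Taking logarithms and summing over $1\le e\le N'-h$, we obtain

$$N'-h\le\frac1{2c}\sum_{i=1}^{2c}\Big[\sum_e(\log U_{e+h}-\log U_{e+i})+\sum_e(\log V_e-\log V_{e+i})\Big].$$

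Each sum over $e$ telescopes and is at most $2h\Lambda$. Thus $N'\le h+4h\Lambda\le15c\Lambda$. □

A step $t\ge1$ is a *replacement* if $|I_t|=|I_{t+1}|=r$ and the deleted index is $k_{t-1}$. All other steps are *essential*.

**Lemma 2.3.** *A string of consecutive replacements has at most $30\Lambda$ steps. Any two of its points $y_t,y_j$, $t<j$, satisfy $\|y_j-y_t\|_Q^2\le2(\varphi_j-\varphi_t)$.*

Proof. All steps of the string retain the same set $J$ of $r-1$ indices. By (2.4) each of them is a $(J,2)$-episode, so Lemma 2.2 gives the first assertion.

The points lie on the line $\ell_i=0$, $i\in J$. By (2.2), the derivative of $\varphi$ in the direction of a step is nonnegative at its beginning and positive at its end. Hence all steps have the same direction, and Taylor's formula at $y_t$ gives the second assertion. □

**Lemma 2.4.** *Let $[t',t'']$ contain exactly $r+1$ essential steps, its last step being one of them. Then it is a $(J,c)$-episode with $c=(r+2)(2r+3)$ for some $J$ with $|J|\le r-2$.*

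Proof. If some step $t$ of the interval has $|I_{t+1}|<r$, take $J=I_{t+1}\setminus\{k_t\}$ and use (2.4). Assume therefore that $I_{t'+1},\dots,I_{t''}$ all have $r$ elements, and suppose that the assertion is false.

Put $E_0=(2r+3)(\varphi_{t''}-\varphi_{t'})$. The interval consists of $r+1$ essential steps and at most $r+1$ strings of replacements. By (2.2), Lemma 2.3 and the Cauchy–Schwarz inequality,

$$E(t,j)\le E_0\qquad\text{for }t'\le t<j\le t''. \tag{2.6}$$

Let $\pi_1<\dots<\pi_r$ be the last $r$ essential steps, so that $\pi_1>t'$. For $\pi_1\le t<t''$, let $\pi$ be the last essential step with $\pi\le t$, and put $t^-=\pi-1$. We claim that

$$\ell_{k_t}(y_{t^-})<-r\,v_{t^-}. \tag{2.7}$$

Step $\pi$ does not delete $k_{t^-}$, and neither do the replacements following it. Hence $I_{t+1}=J\cup\{k_{t^-},k_t\}$, where $|J|=r-2$ and $J\subset I_{t^-}\cap I_t$. Let $u=u_{k_t}^{t+1}>0$ and $U=u+u_{k_{t^-}}^{t+1}$. Since the interval is not a $(J,c)$-episode,

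$$Uv_t>(r+2)E_0,\qquad Uv_{t^-}>(r+2)E_0.$$

As $uv_t\le E_0$, the first inequality gives $U>(r+2)u$. The second, together with (2.3) and (2.6), gives

$$(U-u)v_{t^-}+u\,\ell_{k_t}(y_{t^-})=E(t^-,t+1)<\frac{Uv_{t^-}}{r+2}.$$

Consequently $u\,\ell_{k_t}(y_{t^-})<\big(u-\frac{r+1}{r+2}U\big)v_{t^-}<-r\,u\,v_{t^-}$, which is (2.7).

Now consider the steps at which the elements of $I_{t''}$ were last inserted. One of them is $t''-1$, and there are at most $r-1$ others. Hence, for some $b$, none of them equals $\pi_b-1$. Call an element of $I_{t''}$ *new* if it was last inserted at a step $t\ge\pi_b$. The other elements belong to every $I_t$ with $\pi_b-1\le t\le t''$.

Take the new element with the largest multiplier $u^*$ at time $t''$, and let $t$ be the step of its last insertion. We have $u^*>0$, because $k_{t''-1}$ is new. Since $t^-\ge\pi_b-1$, only new elements contribute to (2.3) at $y_{t^-}$. By (2.7),

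$$0<E(t^-,t'')<-r\,u^*v_{t^-}+(r-1)u^*v_{t^-}<0,$$

a contradiction. □

**Theorem 2.1.** *A run satisfying (2.5) has at most*

$$Cr^3\Lambda^2\sum_{i=0}^{r-2}\binom mi$$

*steps, where $C$ is an absolute constant.*

Proof. Cut the run after every $(r+1)$-st essential step. By Lemmas 2.4 and 2.2, there are at most $15(r+2)(2r+3)\Lambda\sum_{i\le r-2}\binom mi$ complete pieces, and there is at most one incomplete piece. By Lemma 2.3, each piece has at most $(r+1)(30\Lambda+1)$ steps. □

## 3. ANALYSIS OF FORCED RUNS

We now construct problems in which every step has only one possible outcome. This allows us to treat several methods at once, without computing multipliers. From here on, constants in $O$, $\Omega$ and $\Theta$ may depend on the dimension.

**Definition 3.1.** Let $I,I'$ be regular sets with $k\in I'\subset I\cup\{k\}$. The step $I\to I'$ is *forced* if

(a) at $y(I)$, the value of $\ell_k$ is positive and larger than that of any other constraint;

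(b) $\ell_i(y(I'))<0$ for $i\in I\setminus I'$;

(c) for each $i\in I\cap I'$ there is a point, called a *witness*, at which $\varphi<\varphi(I)$ and all constraints of $(I\cup\{k\})\setminus\{i\}$ are negative.

These conditions are preserved by small perturbations of the data.

**Lemma 3.1.** *If $I\to I'$ is forced and a run passes from $I$ to $J$, then $J=I'$.*

Proof. By (a), $k\in J\subset I\cup\{k\}$. Since $J$ is basic and $\varphi(J)>\varphi(I)$, condition (c) gives $J\supset I'$. Suppose $J\ne I'$. By (b), $y(I')$ satisfies the inequalities of $J$ and differs from $y(J)$. But $y(J)$ satisfies the equations of $I'$, so $\varphi(I')<\varphi(J)$. This contradicts the minimality of $y(J)$. □

**Lemma 3.2.** *Let the coefficients of $\varphi$ and of the $\ell_i$ be polynomials of bounded degree in $\lambda$ and $1/\lambda$. Suppose the coefficients of these polynomials are integer multiples of $1/4$, of absolute value at most $2^B$, where $B\ge1$. There is $\lambda_0=2^{O(B)}$ such that a step which is forced for all sufficiently large $\lambda$ is forced for all $\lambda\ge\lambda_0$.*

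Proof. Consider regularity, (b), (c), and each single comparison in (a). Each is a first-order statement about the coefficients of $\varphi$ and of at most $r+2$ constraints. For given $r$ there are finitely many forms of such statements. By the Tarski–Seidenberg theorem [2], their truth is determined by the signs of finitely many integer polynomials depending only on $r$.

After substituting the data and clearing denominators, we get polynomials in $\lambda$ with integer coefficients of size $2^{O(B)}$. By Cauchy's bound for roots, their signs are constant for $\lambda\ge2^{O(B)}$. □

**Definition 3.2.** A *track* of dimension $n$ and length $N$ consists of the objective $z+\frac12\|s\|^2$ with $s\in R^n$, constraints $\ell_i=f_i+a_i^Ts-c_iz$ with integer data and $c_i\ge0$, and forced steps $I_0\to\dots\to I_N$, such that

(i) $I_0=\{\alpha\}$, $c_\alpha>0$, and $\ell_\alpha(y(I_t))<0$ whenever $\alpha\notin I_t$;

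(ii) $I_N=\{\omega\}$, $\omega\ne\alpha$, $a_\omega=0$, $c_\omega=1$, and all other constraints are negative at $y(I_N)$.

The track has *size* at most $B$ if its data do not exceed $2^B$ in absolute value.

For a positive integer $R$, *dilation* by $R$ replaces $f_i,a_i$ by $R^2f_i,Ra_i$. It preserves forced steps and maps $(s,z)$ to $(Rs,R^2z)$. Below we identify constraints with their indices.

**Lemma 3.3.** *For each integer $\nu\ge1$ there is a track of dimension $1$ with $3\nu$ constraints, size $O(\nu)$ and length greater than $\nu^2$.*

Proof. Let $\chi_j=1$ for odd $j$ and $\chi_j=0$ for even $j$. Take the constraints

$$X_j=4^{-j}(3j-\chi_js-z),\quad1\le j\le2\nu,\qquad V_i=3^{\nu-i}\big((\nu+1)(s-1)+i\big),\quad1\le i\le\nu.$$

For $j=1,3,\dots,2\nu-1$ in turn, pass through the sets

$$\{X_j\},\ \{X_j,V_1\},\ \dots,\ \{X_j,V_\nu\},\ \{X_{j+1}\}.$$

Their points have $s=1-i/(\nu+1)$ for $i=0,1,\dots,\nu+1$, respectively.

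When $X_j$ is active at one of these points, $X_{j+l}=4^{-j-l}(3l+\eta)$ with $|\eta|\le1$. So the earlier $X$ are negative. The largest $X$ is $X_{j+1}$, since $2/4>(3l+1)/4^l$ for $l\ge2$, and its value is at most $1/4$.

At the $i$-th point, $V_{i+l}=3^{\nu-i-l}l$. For $i<\nu$ the largest of these is $V_{i+1}\ge1$, and for $i\ge\nu$ none is positive. This proves (a), (b), (i) and (ii), with $\alpha=X_1$ and $\omega=X_{2\nu}$.

The only constraint ever retained in a step is $X_j$. A witness for it is $s=0$ with $z$ sufficiently negative. Finally, multiply all constraints by $4^{2\nu}$. □

These two loops use geometrically decreasing weights, so each repetition costs a constant number of bits. Every further loop can be obtained with logarithmically many bits and with all $c_i=1$.

**Lemma 3.4.** *Suppose there is a track of dimension $n$ with $m$ constraints, size at most $B$ and length $N$, where $B\ge1$. For each integer $q\ge1$ there is a track of dimension $n+1$ with $m+2q+6$ constraints, size $O(B+\log q)$ and length greater than $qN$, in which all $c_i=1$. Among its indices other than $\omega$, the index $\alpha$ uniquely maximizes $f_i-\frac12\|a_i\|^2$.*

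Proof. The new run moves alternately along two walls that meet in a corner. Whenever it returns to the first wall, it repeats the given track.

*Preparation.* Write $w$ for the last variable of the given track, and translate $w$ so that the final point is $(0,0)$. Then $f_i\le-1$ for $i\ne\omega$. Reflect $s_1$ if necessary, so that $s_1\ge0$ at the initial point. Dilate by an integer $R=2^{O(B)}$ exceeding all $|a_{i1}|$. Then translate $s$ by the first unit vector $e_1$.

Up to a constant, the objective is now $w-s_1+\frac12\|s\|^2$. Denote the constraints by $g_i(s,w)$ and the points by $y_t$. The $g_i$ are nonincreasing in $w$, $g_\omega=-w$, $y_N=(e_1,0)$, and $s_1\ge1$ at $y_0$. Moreover,

$$g_i(0,0)<0,\qquad g_i(e_1,0)<0\qquad(i\ne\omega). \tag{3.1}$$

Choose an integer $b\ge5$ such that

$$g_\alpha(0,-b)>0,\qquad\text{and}\qquad 4s_1-w<b,\quad -w<b\quad\text{at every }y_t. \tag{3.2}$$

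By Cramer's rule we may take $b=2^{O(B)}$. Put $\tau=b+3$ and $P=2q+1$.

*The new problem.* Its variables are $s,x_0,z$, and its objective is $z+\frac12(x_0^2+\|s\|^2)$. Let $\lambda$ be a large integer. Write $x_1=s_1$ and $w_j=\lambda x_j$. Subscripts of $x,w,W,K$ are read modulo $2$. Put

$$\xi_p=1-\tau p/\lambda,\qquad\theta_p=\xi_{p+1}\ \ (p<P),\qquad\theta_P=\tfrac12.$$

The constraints are

$$\begin{aligned}
S_0&=4-\xi_1x_1-z, & Z&=\tfrac34\lambda-z,\\
S_p&=\tfrac12\lambda(1-\xi_p^2)+\xi_pw_p-\theta_px_{p+1}-z\quad(1\le p\le P),\\
W_1&=-\lambda^2w_1-z, & K_1&=\lambda^3(4x_0-b-w_1)-z,\\
T_i&=\lambda^5g_i(s,w_0)-z\quad(i\ne\alpha), & T_\alpha&=\lambda^6g_\alpha(s,w_0)-z,\\
K_0&=\lambda^7(4x_1-b-w_0)-z.
\end{aligned}$$

We also write $W_0$ for $T_\omega=-\lambda^5w_0-z$. The constraints $T_i,K_0$ are *walls of parity* $0$, and $W_1,K_1$ are *walls of parity* $1$.

Until the last paragraph of the proof, limits and order symbols refer to $\lambda\to\infty$ with everything else fixed. Note that $\frac12\lambda(1-\xi_p^2)\to\tau p$.

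*The sets and their points.* We use the following sets.

| Set | Range | Point |
|---|---|---|
| $A_0=\{S_0\}$ | | $x_0=0,\ x_1=\xi_1,\ z\to3$ |
| $B_0=\{S_0,S_1\}$ | | $w_0\to1,\ w_1\to1-b,\ z\to4$ |
| $A_p=\{S_p,W_p\}$ | $1\le p\le P$ | $w_p=O(\lambda^{-2}),\ x_{p+1}=\theta_p+O(\lambda^{-2}),\ z=\tau p-\theta_p^2+o(1)$ |
| $B_p=\{S_p,W_p,S_{p+1}\}$ | $1\le p<P$ | $w_p\to0,\ w_{p+1}\to-\tau,\ z\to\tau p$ |
| $C_p=\{W_p,S_{p+1},K_{p+1}\}$ | $1\le p<P$ | $w_p\to0,\ w_{p+1}\to-b,\ z\to\tau p+3$ |
| $D_{p,t}=\{S_p\}\cup\{T_i:i\in I_t\}$ | $p=2,4,\dots,2q$ | $(s,w_0)\to y_t,\ z=\tau p+w_0-x_1+o(1)$ |

In the first five rows $s_2=\dots=s_n=0$. The row $A_0$ is immediate.

For $B_0$ the equations are $z=4-\xi_1x_1$ and $(\lambda+1)\xi_1x_1=4-\frac12\lambda(1-\xi_1^2)+\theta_1x_0$. Minimization gives $(\lambda+1)\xi_1x_0=\theta_1(\xi_1-x_1)$, and the row follows.

For $A_p$ the equations are $w_p=-\gamma z$, with $\gamma=\lambda^{-2}$ or $\lambda^{-5}$, and $(1+\gamma\xi_p)z=\frac12\lambda(1-\xi_p^2)-\theta_px_{p+1}$. Minimization over $x_{p+1}$ gives the row.

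For $B_p$ and $C_p$, divide each wall by its leading factor $\lambda^j$. The three equations in $w_0,w_1,z$ then tend to a nonsingular system with the stated solution.

For $D_{p,t}$, eliminate $z$ by $S_p=0$ and use the variables $(s,w_0)$. The objective tends, coefficient by coefficient, to $\tau p+w_0-s_1+\frac12\|s\|^2$. The functions $\lambda^{-5}T_i$ and $\lambda^{-6}T_\alpha$ tend to $g_i$ and $g_\alpha$. This gives the last row.

These computations also show that all the sets are regular. We claim that for large $\lambda$ all steps of the sequence

$$A_0,B_0,A_1,B_1,C_1,D_{2,0},\dots,D_{2,N}=A_2,B_2,C_2,A_3,B_3,C_3,D_{4,0},\dots,A_P,\{Z\} \tag{3.3}$$

are forced.

*Condition (a).* By (3.1) and monotonicity in $w$, the constraints $K_0$ and $T_i$, $i\ne\omega$, are negative at every $A_p$. They are also negative at $B_p$ and $C_p$ for even $p$. The table further shows that $W_0,W_1,K_1$ are negative at $A_p$ unless they belong to $A_p$, and that $W_0$ is negative at $B_0$.

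At $A_p$ we have $Z=\frac34\lambda+O(1)$, while $S_0$ and the $S_j$ with $j\equiv p$ are $O(1)$. For $j\ge1$ with $j\equiv p+1$,

$$S_j=\tfrac12\lambda(1+x_{p+1}^2)-\tfrac12\lambda(x_{p+1}-\xi_j)^2-\theta_jx_p-z,\qquad x_p=O(\lambda^{-3}).$$

Let $0\le p<P$. These values are $\lambda+O(1)$. The quantity $\frac12\lambda(x_{p+1}-\xi_j)^2$ is $O(\lambda^{-3})$ for $j=p+1$, and at least $(2\tau^2+o(1))/\lambda$ for the other $j$. Hence $S_{p+1}$ is selected. At $A_P$ these values are $\frac12\lambda+O(1)$, so $Z$ is selected.

At the other points of the table, all $S_j$ and $Z$ are $O(\lambda)$, and the walls decide.

- At $B_0$ we have $K_1<0$, and $W_1\sim(b-1)\lambda^2$ is selected.
- For even $p\ge2$, $K_1\sim3\lambda^3$ is selected at $B_p$, where $W_1=O(\lambda^2)$. Then $W_1\sim b\lambda^2$ is selected at $C_p$.
- For odd $p$, $K_0\sim3\lambda^7$ is selected at $B_p$. Then $T_\alpha\sim g_\alpha(0,-b)\lambda^6$ is selected at $C_p$. In both cases the other constraints are of lower order.
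- At $D_{p,t}$ with $t<N$, we have $K_0<0$ by (3.2), $T_\alpha\le0$ by (i), and $W_1,K_1=O(\lambda^4)$. The $T_i$ corresponding to the entering index of the given track is selected, with a margin of order $\lambda^5$.

*Condition (b).*

- In $B_0\to A_1$ the deleted constraint $S_0$ tends to $5-\tau<0$.
- In $B_p\to C_p$ the deleted constraint $S_p$ tends to $-3$.
- For even $p$, the deleted walls $W_0,K_1$ are negative at $A_{p+1}$, as noted above.
- For odd $p$, the deleted walls $W_1,K_0$ are negative at $D_{p+1,0}$, by $s_1\ge1$ at $y_0$ and by (3.2).
- The steps $D_{p,t}\to D_{p,t+1}$ inherit (b) from the given track.
- The point of $\{Z\}$ is $s=0$, $x_0=0$, $z=\frac34\lambda$, and all other constraints are negative there.

*Condition (c).* Consider a set consisting of walls and of constraints $S_p$, $p\ge1$. Call it *unpaired* if it contains no $S_p$ together with a wall of the parity of $p$. Such a set has witnesses with arbitrarily low objective. Indeed, fix any $z$ and put $s_2=\dots=s_n=0$. Put $w_j=z-\tau P-1$ if the set contains some $S_p$ with $p\equiv j$, and $w_j=1$ otherwise. For large $\lambda$ all constraints of the set are negative, and the objective tends to $z$.

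This settles the steps $A_p\to B_p$, $p\ge0$, and the steps leaving $C_p$. It also settles the omission of $S_p$ in $D_{p,t}\to D_{p,t+1}$. For the omission of a $T_i$ in that step, lift the witness of the given track to the hyperplane $S_p=0$ and increase $z$ slightly.

Three cases remain. Coordinates not mentioned are zero.

- In $B_0\to A_1$, omit $S_1$. At $x_1=1$, $z=13/4$, both $S_0$ and $W_1$ are negative. The objective is $15/4$, whereas $\varphi(B_0)\to4$.
- In $B_p\to C_p$, omit $S_{p+1}$. Take $w_p=1/8$, $x_{p+1}=1$, $z=\tau p-3/4$. Then $S_p\to-1/8$, and $W_p,K_{p+1}$ are negative. The objective tends to $\tau p-1/4$, whereas $\varphi(B_p)\to\tau p$.
- In $B_p\to C_p$, omit $W_p$. Take $x_p=-3$, $w_{p+1}=-b-23/2$, $z=\tau p-5$. Then $S_p,K_{p+1}$ are negative and $S_{p+1}\le-1/2+o(1)$. The objective tends to $\tau p-1/2$.

*Conclusion.* All steps of (3.3) are forced, and there are more than $qN$ of them. We have verified (ii) with $Z$ as the last constraint.

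Property (i) holds with $S_0$ as the first constraint. In the rows $A_p,B_p,C_p$ with $p\ge1$, the limit of $x_1+z$ is at least $\tau-1>4$. In the row $D_{p,t}$ it is at least $2\tau-b>4$, by (3.2).

The quantity $f_i-\frac12\|a_i\|^2$ tends to $7/2$ for $S_0$. It is nonpositive for the walls, whose constant terms are nonpositive, and it tends to $-\infty$ for $S_p$, $p\ge1$.

By Lemma 3.2, and by Cauchy's bound for these last comparisons, we may take $\lambda=2^{O(B+\log q)}$. Dilation by $4\lambda$ makes the data integral. □

**Theorem 3.1.** *Let $n\ge2$ and $q,\nu\ge1$ be integers. There is a problem (1.1), with $G$ the identity, at most $3\nu+(n-1)(2q+6)$ constraints and integer data of $O(\nu+\log q)$ bits, which has at least $q^{n-1}\nu^2$ consecutive forced steps. They start from the one-element set of largest value.*

Proof. Apply Lemma 3.4 $n-1$ times to the track of Lemma 3.3. Then discard the final step and the constraint $\omega$. The earlier steps remain forced, and the value of $\{i\}$ is $f_i-\frac12\|a_i\|^2$. □

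## 4. NUMBER OF STEPS OF THE DUAL METHOD

Worst cases in this section are taken over all problems with at most $m$ constraints, all initial indices and all resolutions of ties. The lower bounds involve no ties and use the initial index of largest value.

**Theorem 4.1.** *Let $n\ge2$ be fixed, and let the entries of $G,a_i,f_i$ be integers of absolute value at most $2^L$, $L\ge1$. The dual method solves (1.1) in $O(m^{n-1}\min(m,L)^2)$ steps. There is a constant $C_n$ such that the worst case is of exactly this order whenever $m\ge C_n$ and $L\ge C_n\log m$.*

*For unrestricted data, all $n\ge2$ and all $m\ge8(n+1)$, the worst-case number $N$ of steps satisfies*

$$\Big\lfloor\frac m{8(n+1)}\Big\rfloor^{n+1}\le N\le\Big(\frac{em}{n+1}\Big)^{n+1}. \tag{4.1}$$

Proof. No set repeats, so there are at most $\sum_{i\le n+1}\binom mi$ steps. This gives $O(m^{n+1})$ and the upper bound in (4.1).

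The point and the multipliers of a regular set solve a nonsingular integer system of order at most $2n+2$. By Cramer's rule, (2.5) holds with $\Lambda=O(L)$. Lemma 2.1 and Theorem 2.1, with $r=n+1$, give $O(m^{n-1}L^2)$.

By Lemma 3.1, the method performs the forced steps of Theorem 3.1. Put $q=\lfloor m/(8(n+1))\rfloor$. For $1\le\nu\le q$ there are at most $m$ constraints, and $\nu=q$ gives the lower bound in (4.1). For bounded data take $\nu=\min(q,\lfloor\gamma L\rfloor)$, with a sufficiently small $\gamma>0$ depending on $n$. If $C_n$ is large enough, the data do not exceed $2^L$, and $q^{n-1}\nu^2=\Omega(m^{n-1}\min(m,L)^2)$. □

For real data, the required accuracy takes the place of $L$. Let $\delta=\max_{i,j}\|a_i-a_j\|_H$, where $H=G^{-1}$, and exclude the trivial case $\delta=0$. The point $(s_t,z_t+v_t)$ is feasible, so the optimal value $\varphi^*$ lies between $\varphi_t$ and $\varphi_t+v_t$. It is therefore natural to stop when $v_t\le\varepsilon\delta^2$.

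**Theorem 4.2.** *Let $n\ge2$ be fixed and $0<\varepsilon\le1/2$. For arbitrary real data, the dual method reaches $v_t\le\varepsilon\delta^2$ in*

$$O\big(m^{n-1}\min(m,\log(1/\varepsilon))^2\big)$$

*steps. The worst case is of exactly this order if $m$ and $\log(1/\varepsilon)/\log m$ are sufficiently large.*

Proof. By scaling assume $\delta=1$. Then $\rho_t=\|s_{t+1}-s_t\|_G\le1$. Put $\Delta_t=\varphi^*-\varphi_t\le v_t$ and $u=u_{k_t}^{t+1}$.

If step $t$ retains an index $i$, then $v_t=(a_{k_t}-a_i)^T(s_t-s_{t+1})\le\rho_t\le1$. By (2.2) and (2.4), $uv_t\ge\rho_t^2$, so $u\ge v_t$. If no index is retained, then $u=1$ and $v_t=d_t+\frac12\rho_t^2$. In that case $\Delta_{t+1}\le\frac12$ and $v_t\le2\Delta_t$.

In both cases $\Delta_1\le1$. Hence every step $t\ge1$ before termination has $\varepsilon<v_t\le2$ and $u\ge\varepsilon$. The multipliers sum to $1$, so Theorem 2.1 applies with $\Lambda=\log(2/\varepsilon)$. The bound $O(m^{n+1})$ holds as before.

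For the integer problems of Theorem 4.1, Cramer's rule gives $v_t/\delta^2\ge2^{-O(L)}$ in every step. Taking $L$ to be a small multiple of $\log(1/\varepsilon)$ proves the lower bound. □

Finally, consider the point of least norm in the convex hull of $p_1,\dots,p_m\in R^r$. The methods of Wolfe [15] and GJK [6] start from one of the points. They maintain an affinely independent set $I_t$ whose convex hull contains its own least-norm point $x_t$ in its relative interior. In one step they add a point minimizing $p_i^Tx_t$ and pass to a subset of the same kind with $\|x_{t+1}\|<\|x_t\|$. Wolfe's method finds this subset by successive deletions. The GJK method minimizes the norm over the convex hull of the enlarged set.

**Theorem 4.3.** *Let $r\ge3$ be fixed, and let the $p_i$ have integer coordinates of absolute value at most $2^L$, $L\ge1$. Both methods terminate in $O(m^{r-2}\min(m,L)^2)$ steps. If $m$ and $L/\log m$ are sufficiently large, the worst case is of exactly this order, even when the methods start from the $p_i$ of least norm.*

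Proof. Both methods satisfy

$$x_t^Tx_{t+1}\ge\|x_{t+1}\|^2. \tag{4.2}$$

For GJK this is the optimality condition for $x_{t+1}$ in a convex set containing $x_t$. During a step of Wolfe's method, the current point has equal scalar products with all retained old points. It therefore follows the path in the proof of Lemma 2.1, with $G$ the identity, $a_i=p_i$, $f_i=0$ and $s=-x$. There $\varphi_t=-\frac12\|x_t\|^2$, and the second inequality in (2.2) becomes (4.2).

Now take $\varphi(y)=\frac12\|y\|^2$ and $\ell_i(y)=1-p_i^Ty$ on $R^r$. As long as $x_t\ne0$, the set $I_t$ is basic for this problem, with $y_t=x_t/\|x_t\|^2$. The entering index maximizes $\ell_i(y_t)$, and (4.2) is again equivalent to the second inequality in (2.2). Apart from a possible last step reaching the origin, both methods thus generate a run, with $\Lambda=O(L)$. Theorem 2.1 and the count of subsets give the upper bound.

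For the lower bound, take the problem of Theorem 3.1 with $n=r-1$. Put

$$p_i=(-a_i/\lambda,\ 1-f_i/\lambda^2),\qquad y=(s/\lambda,\ 1+z/\lambda^2).$$

Then

$$\tfrac12\lambda^2(\|y\|^2-1)=z+\tfrac12\|s\|^2+\frac{z^2}{2\lambda^2},\qquad\lambda^2(1-p_i^Ty)=f_i+a_i^Ts-z+\frac{f_iz}{\lambda^2}.$$

Hence the forced steps remain forced for large $\lambda$. For such $\lambda$ the last coordinates of the $p_i$ are positive, so the origin is outside their convex hull. Moreover,

$$\|p_i\|^2=1-2\lambda^{-2}\big(f_i-\tfrac12\|a_i\|^2\big)+\lambda^{-4}f_i^2,$$

so the initial point has the least norm.

By Lemma 3.2 and Cauchy's bound, an integer $\lambda=2^{O(\nu+\log q)}$ suffices. Multiplying all points by $\lambda^2$ makes them integral and does not change the steps. It remains to choose $q$ and $\nu$ as in the proof of Theorem 4.1 and to apply Lemma 3.1. □

Theorem 2.1 also allows $Q=0$. Applied to the dual of a nondegenerate linear program in standard form, with a fixed number $r\ge2$ of rows, $m$ columns and $L$-bit integer data, it bounds the number of pivots under Dantzig's rule by $O(m^{r-2}L^2)$. We do not claim that this bound is sharp for linear programs, since the construction in Section 3 uses the quadratic term.

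For two polytopes in $R^3$ with $m_1$ and $m_2$ integer vertices of $L$ bits, Theorem 4.3 applied to the differences of vertices gives $O(m_1m_2L^2)$ steps of the GJK method. Our lower bound covers the case in which one polytope is a point. The exact order when both have many vertices is not determined here.
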